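# A NOTE ON THE ALGEBRAIC COMPLEXITY OF FERMAT'S PROBLEM WITH MANY UNKNOWN POINTS

Claude

*Autonomous unpublished manuscript*

Fermat's problem with many unknown points calls for minimizing a sum of $m$ Euclidean norms of affine functions. It contains the problem of the shortest network with prescribed links, and also linear programming. We show that, for arbitrary real data of size $N$, the minimum can be attained to within a factor $1+2^{-p}$ by $N^{O(1)}\log^2 p$ exact real operations. This is a bound on the depth of an algebraic computation tree: it does not count the discrete bookkeeping that selects the operations. With the bookkeeping counted, a deterministic variant takes $(N\log p)^{O(\sqrt m)}$ steps, and $(N\log p)^{O(1)}$ steps suffice if P = NP. A number of real operations of order $\log p$ is necessary. The algorithm searches for the orders of magnitude of the weights in Weiszfeld's least squares step.

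## 1. Introduction

Fermat asked for one point whose total distance from three given points is least. Miehle [11] allowed many unknown points, joined to given points and to one another by weighted links. Both questions are cases of the following one. Let there be given real $k_i\times n$ matrices $B_i$ and vectors $A_i\in E^{k_i}$, for $i=1,\dots,m$, and for $P\in E^n$ set
$$d_i(P)=|B_iP-A_i| .$$
In a network, $P$ lists the coordinates of all the unknown points and $d_i(P)$ is the weighted length of link $i$. We call $N=n+\sum_i k_i$ the *size* of the problem.

**1.1. Problem.** *Let $f^*$ be the minimum of $f(P)=\sum_i d_i(P)$. Given an integer $p\ge2$, find $P$ with $f(P)\le(1+2^{-p})f^*$.*

We assume nothing about rank, uniqueness or conditioning. A *real operation* is an exact addition, subtraction, multiplication, division, square root or sign test, applied to the data, to $0$ and $1$, or to earlier results. *Bookkeeping* is ordinary computation with bits which decides, from the dimensions, from $p$ and from the outcomes of the sign tests, which real operation comes next. Counting real operations alone measures the depth of an algebraic computation tree [2]. Logarithms written $\log$ are to base 2.

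For one unknown point, Kuhn [10] proved that Weiszfeld's algorithm [19] converges unless it lands on a given point. His analysis also shows why it can be slow. Near a given point, each step multiplies the distance to that point by a nearly constant factor [10, 3.3], so the orders of magnitude of the distances are traversed at a steady pace.

The later polynomial methods keep a similar pace. The bounds for interior point methods [20], and the nearly linear bound for one unknown point [6], grow at least in proportion to $p$. Quadratically convergent methods exist [15], but their guarantees are local and need nondegeneracy. Elimination over the real numbers, applied to Fermat's problem in [3], gives a cost proportional to $\log p$, but with a factor exponential in the number of variables [16]. For linear programming, the iteration bounds of [12] and [18] avoid linear growth in $p$ but involve a condition number of the data.

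We know of no earlier bound for 1.1 that is polynomial in $N$ and $\log p$ together, even with the bookkeeping free. The main object of this note is to prove one (3.6). It follows that, for integer data of $\beta$ bits, $f^*$ can be compared exactly with an integer, and a system of linear inequalities can be decided, by $N^{O(1)}\log^2\beta$ real operations (3.10). We do not prove that the bookkeeping can be made polynomial; what we can prove about it is in 3.8. No claim is made about rounded arithmetic or practical speed.

Several ideas are borrowed. The smoothing in Section 2 is that of [8]. The information extracted in 3.3 is of the kind used in Chubanov's rescaling method [5]. Searching by balanced points, in order to save queries rather than time, is due to Chen, Li and Yannakakis [4], who used it for contraction mappings. Our balanced points are the tropical medians of Comăneci and Joswig [7]. Long steps over idle stretches of a path appear in [12] and [18]. The use of blocks of size $\sqrt m$ in 3.8 follows a similar device for contractions in [9].

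## 2. The algorithm

First find a point $P^\circ$ minimizing $\sum_i d_i^2$. If $f(P^\circ)=0$, we are finished. Otherwise divide all the $A_i$, and with them $P^\circ$, by the largest absolute value of a coordinate of the vectors $B_iP^\circ-A_i$. After this change of scale,
$$1\le\sum_i d_i^2(P^\circ)\le N,\qquad 1\le f^*\le N .$$
Set $L=p+3+\lceil\log N\rceil$ and $\delta=2^{-L}$. For $t=(t_1,\dots,t_m)>0$, define
$$g(t)=\min_P\sum_i\Big(\frac{d_i^2(P)+\delta^2}{t_i}+t_i\Big),$$
and let $T(t)$ be a point attaining this minimum. Weiszfeld's step from $P$ is $T(t)$ with $t_i=d_i(P)$. We keep the step and choose $t$ in another way.

**2.1.** *The function $g$ attains its minimum at a point $t^*$ with $2^{-L}\le t_i^*\le2^L$ for all $i$. If $g(t)\le g(t^*)+\delta$, then $T(t)$ solves 1.1.*

*Proof.* The function $f_\delta=\sum_i(d_i^2+\delta^2)^{1/2}$ lies between $f$ and $f+m\delta$. It attains its minimum at some $P_\delta$, since it is a coercive function of the vectors $B_iP-A_i$, which range over an affine space. By the inequality of the means, $g(t)\ge2f_\delta(T(t))$ for every $t$. For $t_i^*=(d_i^2(P_\delta)+\delta^2)^{1/2}$ we have $g(t^*)\le2f_\delta(P_\delta)$. Thus $t^*$ minimizes $g$, and $\delta\le t_i^*\le N+m\delta\le 2^L$. Finally, if $g(t)\le g(t^*)+\delta$, then
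$$f(T(t))\le g(t)/2\le f^*+(m+1)\delta\le(1+2^{-p})f^* .\qquad\square$$

Write $D^k\phi(t)[h]$ for the $k$th derivative of $\phi(t+\theta h)$ at $\theta=0$.

**2.2.** *The function $g$ is smooth and convex, and its gradient and Hessian can be found by $O(N^3)$ real operations. Moreover $\sum_i t_i|\partial_ig(t)|\le g(t)$, and $\phi=g$ satisfies*
$$|D^3\phi(t)[h]|\le3\max_i|h_i/t_i|\;D^2\phi(t)[h].\tag{1}$$

*Proof.* Let $Y$ be the space of vectors $y=(y_1,\dots,y_m)$, $y_i\in E^{k_i}$, with $\sum_iB_i^{\mathsf T}y_i=0$. By least squares duality, $g(t)=q(t)+\sum_i(\delta^2/t_i+t_i)$, where
$$q(t)=\max_{y\in Y}\sum_i\big(2A_i\cdot y_i-t_i|y_i|^2\big).$$
Let $Z$ be a basis matrix of $Y$, with row blocks $Z_i$, and put $W=\sum_it_iZ_i^{\mathsf T}Z_i$. The maximum is attained at $y=ZW^{-1}\sum_iZ_i^{\mathsf T}A_i$, and
$$q=\sum_it_i|y_i|^2,\qquad\partial_iq=-|y_i|^2,\qquad\partial_i\partial_jq=2\,(Z_i^{\mathsf T}y_i)\cdot W^{-1}(Z_j^{\mathsf T}y_j).$$
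These formulas give everything except (1).

Now diagonalize the forms $\sum t_i|y_i|^2$ and $\sum h_i|y_i|^2$ simultaneously on $Y$. This expresses $q(t+\theta h)$ as a sum of terms $\alpha/(1+\gamma\theta)$ with $\alpha\ge0$ and $|\gamma|\le\max_i|h_i/t_i|$. The terms $\delta^2/(t_i+\theta h_i)$ have the same form. At $\theta=0$, such a term has second derivative $2\alpha\gamma^2$ and third derivative $-6\alpha\gamma^3$. This gives (1). $\square$

Suppose that $c>0$ is a guess at $t^*$. To examine it, we tie $t$ to $c$ by a penalty, and then loosen the tie. For $u>0$, write $cu=(c_1u_1,\dots,c_mu_m)$ and set
$$\psi(u)=\sum_i\Big(\frac{u_i^2}{2}+\frac1{u_i}\Big),\qquad F_s(u)=2^sg(cu)+\psi(u),$$
where $s$ is real. The penalty $\psi$ is least at $(1,\dots,1)$. It satisfies (1), and hence so does $F_s$. Since $u_i^2+2/u_i\ge3$,
$$D^2F_s(u)[h]\ge D^2\psi(u)[h]\ge3\sum_i(h_i/u_i)^2.\tag{2}$$
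By (1) and (2), $|D^3F_s|\le2(D^2F_s)^{3/2}$. Also $F_s$ tends to infinity at infinity and at the boundary of the positive orthant. Thus $F_s$ is a standard self-concordant function. It has a unique minimizer $u(s)$, which depends smoothly on $s$. We put $\Psi(s)=\psi(u(s))$.

The *Newton decrement* at $v$ is
$$\lambda=\lambda_s(v)=\big(\nabla F_s(v)\cdot\nabla^2F_s(v)^{-1}\nabla F_s(v)\big)^{1/2}.$$
A *Newton step* will mean the damped step from $v$ to $v-(1+\lambda)^{-1}\nabla^2F_s(v)^{-1}\nabla F_s(v)$. We use the following known facts [14, Section 4.1].

**2.3.** *A Newton step stays in the positive orthant, lowers $F_s$ by at least $\lambda-\ln(1+\lambda)$, and leads to a point whose decrement is at most $2\lambda^2$. If $\lambda\le1/4$, then*
$$F_s(v)-F_s(u(s))\le\lambda^2,\qquad D^2F_s(v)[u(s)-v]\le\lambda^2/(1-\lambda)^2 .$$

Combined with (2), the last inequality gives
$$|u_i(s)/v_i-1|\le\lambda_s(v)\qquad\text{whenever }\lambda_s(v)\le1/4.\tag{3}$$

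Our guesses will be powers of 2, specified by an integer vector $z=(z_0,z_1,\dots,z_m)$. Let $J=Cm^3$, where $C$ is an absolute integer constant large enough for 3.2.

**2.4. The probe at $z$.** If $z_i-z_j>2L$ for some $i$ and $j$, return the index $i$. Otherwise set $c_i=2^{z_i-z_0}$ for $i=1,\dots,m$. Start with $s=-4L$, $v=(1,\dots,1)$ and $\ell=1$, and repeat the following *trial*, whose *length* is $\ell$.

(a) Take $J$ Newton steps for $F_{s+\ell}$ from $v$, arriving at $v'$.

(b) If $\lambda_{s+\ell}(v')>16^{-\ell}$, the trial is *rejected*. Halve $\ell$ and begin the next trial.

(c) Otherwise the trial is *accepted*. Replace $(s,v,\ell)$ by $(s+\ell,v',2\ell)$. If now $s\ge8L$, the probe *succeeds*, with output $T(cv)$.

(d) If it has not succeeded, let $\Gamma$ be the largest of the numbers $v_i$ and $1/v_i$. If $\Gamma<6m$, begin the next trial. If $\Gamma\ge6m$, stop: return the index $0$ if some $v_i=\Gamma$, and otherwise return an index $i$ with $1/v_i=\Gamma$.

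To interpret the index returned, put $t_0^*=1$ and $\xi_i=\lfloor\log t_i^*\rfloor$ for $i=0,\dots,m$. The vector $\xi$ records the unknown orders of magnitude. Define the *sectors* with apex $z$ by
$$S_i(z)=\{x:\ x_i-z_i\ge x_j-z_j\text{ for all }j\},\qquad i=0,\dots,m .$$
We shall see that a probe returning $i$ proves $\xi\notin S_i(z)$. We therefore want every sector to contain many of the remaining candidates for $\xi$. This is achieved by solving a discrete Fermat problem.

**2.5.** *Let $R$ be a positive integer, and let $\Omega$ be a nonempty set of integer vectors $x=(0,x_1,\dots,x_b)$ with all $|x_j|\le R$. Let $z\in\mathbb Z^{b+1}$, with $z_0=0$, minimize*
$$\Phi(z)=\sum_{x\in\Omega}\Big((b+1)\max_j(x_j-z_j)-\sum_j(x_j-z_j)\Big).$$
*Then each sector $S_i(z)$ contains at least $|\Omega|/(b+1)$ points of $\Omega$, and all $|z_j|\le R$.*

*Proof.* The values of $\Phi$ are nonnegative integers, so it has a minimum. It is unchanged when a constant is added to every $z_j$, so the condition $z_0=0$ is only a normalization. Lowering $z_i$ by one changes $\Phi$ by $(b+1)|\Omega\cap S_i(z)|-|\Omega|$, and this must be nonnegative. Since $S_j(z)$ meets $\Omega$, we have $z_j\le R$. Since $S_0(z)$ meets $\Omega$, we have $z_j\ge-R$. $\square$

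We call such a $z$ a *center* of $\Omega$.

**2.6. The algorithm.** Let $\Omega$ consist at first of all integer vectors $(0,x_1,\dots,x_m)$ with $|x_j|\le L$. Probe at a center $z$ of $\Omega$. If the probe succeeds, stop with its output. If it returns $i$, delete $S_i(z)$ from $\Omega$ and repeat.

The data enter only through the probes. Maintaining $\Omega$ and finding its centers is bookkeeping.

## 3. Statement and proof of the bounds

We begin by studying a single probe. Put $K=30m^3$.

**3.1.** *The function $\Psi$ is nondecreasing, and $\Psi(s+1)\le4\Psi(s)$.*

*Proof.* Differentiating $\nabla F_s(u(s))=0$ gives $\nabla^2F_s\,u'(s)=(\ln2)\nabla\psi$. Hence
$$\Psi'(s)=(\ln2)\,\nabla\psi\cdot(\nabla^2F_s)^{-1}\nabla\psi\ge0.$$
Since $\nabla^2F_s-\nabla^2\psi$ is positive semidefinite,
$$\Psi'(s)\le(\ln2)\sum_i\frac{(u_i^2-1/u_i)^2}{u_i^2+2/u_i}\le(\ln 2)\sum_i(u_i^2+2/u_i)=(2\ln2)\,\Psi(s).\qquad\square$$

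**3.2.** *At the start of every trial, $\ell$ is one of $1,2,4,\dots$, and*
$$\lambda_s(v)\le\min(1/16,\,4^{-\ell}),\qquad\Psi(s)\le K .$$
*The trial is accepted if*
$$\Psi(s+\ell)-\Psi(s)\le12K\,4^{-\ell}.\tag{4}$$
*In particular, every trial of length 1 is accepted.*

*Proof.* We argue by induction on the trials. The assertion about $\ell$ persists because trials of length 1 are accepted.

Evaluating at $P^\circ$ gives $g(c)\le2^{2L}(N+2m)\le2^{3L}$. At the first trial $\nabla\psi(v)=0$, so 2.2 and (2) give $\lambda_s(v)\le2^{-4L}g(c)\le1/16$. An accepted trial of length $\ell_0$ leaves $\lambda_s(v)\le16^{-\ell_0}$, and the lengths tried up to the next acceptance are at most $2\ell_0$. This proves the bound on the decrement.

By (3), $u_i(s)$ is within a factor $1.1$ of $v_i$. Since $v_i$ and $1/v_i$ are less than $6m$ when a trial starts, $\Psi(s)\le m\big((6.6m)^2/2+6.6m\big)\le K$.

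Now assume (4), and write $\lambda=\lambda_s(v)$. By (3), $\psi(v)\ge(1-2\lambda)\Psi(s)$. The identity $F_{s+\ell}=2^\ell F_s-(2^\ell-1)\psi$, together with 2.3, yields
$$F_{s+\ell}(v)-F_{s+\ell}(u(s+\ell))\le2^\ell\big(\lambda^2+2K\lambda+\Psi(s+\ell)-\Psi(s)\big)\le15K\,2^{-\ell}.\tag{5}$$
Let $\lambda'$ denote the decrement for $F_{s+\ell}$. By 2.3, a Newton step replaces $2\lambda'$ by at most its square.

Suppose that $2^{\ell/2}\ge1500K$. Then (5) and 2.3 give $\lambda'-\ln(1+\lambda')\le2^{-\ell/2}/100$ at $v$. The left side is increasing in $\lambda'$, and is at least $\lambda'^2/4$ for $\lambda'\le1$. Hence $2\lambda'\le2^{-\ell/4}$, and from the fourth step on we have $\lambda'\le16^{-\ell}$.

Otherwise $\ell=O(\log K)$. Each step with $\lambda'>1/4$ lowers $F_{s+\ell}$ by more than $1/40$, so by (5) we reach $\lambda'\le1/4$ within $O(K)$ steps. After $O(1+\log\ell)$ further steps, $\lambda'\le16^{-\ell}$. In either case $J$ steps suffice if $C$ is large enough.

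Finally, (4) holds for $\ell=1$ by 3.1. $\square$

A first concern is that a guess may be wrong by very many orders of magnitude, while the probe abandons it as soon as some coordinate has changed by a factor $6m$. The next result shows that this still excludes a whole sector.

**3.3.** *If the probe at $z$ succeeds, its output solves 1.1. If it returns $i$, then $\xi\notin S_i(z)$.*

*Proof.* If $z_i-z_j>2L$, then $\xi_i-z_i<\xi_j-z_j$, because all $|\xi_j|\le L$. Apart from this case, put $u_j^*=2^{z_0-z_j}t_j^*$ for $j=0,\dots,m$, and $u^*=(u_1^*,\dots,u_m^*)$. Thus $u_0^*=1$, $cu^*=t^*$, and $2^{-3L}\le u_j^*\le2^{3L}$.

If the probe succeeds, then $F_s(v)\le F_s(u^*)+1$ and $s\ge8L$. Hence
$$g(cv)\le g(t^*)+2^{-8L}(\psi(u^*)+1)\le g(t^*)+2^{-8L}(m+1)2^{6L}\le g(t^*)+\delta,$$
and 2.1 applies.

Suppose instead that it returns $i$ in step (d). Write $u=u(s)$ and $U=\max_{0\le j\le m}u_j^*$. Since $g$ is convex and $t^*$ minimizes it, the derivative of $g(cu)$ in the direction $u^*-u$ is nonpositive. As $\nabla F_s(u)=0$, it follows that $\nabla\psi(u)\cdot(u^*-u)\ge0$. This is the first inequality in
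$$\sum_{j=1}^m\Big(\frac{u_j^*}{u_j^2}+u_j^2\Big)\le\sum_{j=1}^m\Big(u_ju_j^*+\frac1{u_j}\Big)\le2.2\,m\Gamma U,$$
and the second follows from (3).

If $i=0$, then some $u_j\ge\Gamma/1.1$. If $i\ne0$, then $1/u_i\ge\Gamma/1.1$. In both cases the left side is at least $u_i^*\Gamma^2/1.21$. Since $\Gamma\ge6m$, we obtain $u_i^*<U/2$. So for an index $j$ with $u_j^*=U$,
$$\xi_i-z_i\le\log t_i^*-z_i<\log t_j^*-z_j-1<\xi_j-z_j .\qquad\square$$

A second concern is that $s$ may have to advance by $12L$, which exceeds $p$. However, $\Psi$ is almost constant except near at most $m+1$ values of $s$, and away from those values long trials are accepted.

**3.4.** *There is an absolute constant $C_0$ with the following property. For each probe that makes trials, there is a set of at most $m+1$ real numbers, one of them in $[-4L,8L]$, such that a trial starting at $s$ is accepted whenever*
$$\Delta(s)\ge C_0\log(2m)\quad\text{and}\quad\ell\le\Delta(s)/10 .$$
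*Here $\Delta(s)$ is the distance from $s$ to that set.*

*Proof.* Let $\bar s$ be the largest $s\le8L$ with $\Psi(s)\le K$, and let $\bar u=u(\bar s)$. By 3.2, every trial starts at some $s\le\bar s$. The set $\mathcal D=\{u:\psi(u)\le K\}$ lies in $[1/K,K]^m$ and contains $u(\sigma)$ for all $\sigma\le\bar s$. Define
$$G(u)=2^{-\bar s}\big(F_{\bar s}(u)-F_{\bar s}(\bar u)\big)\ge0,\qquad Q(h)=\tfrac12D^2G(\bar u)[h].$$

We first compare $G$ with the fixed quadratic form $Q$. Let $\bar u+h\in\mathcal D$ with $h\ne 0$, and put $\varphi(\theta)=G(\bar u+\theta h)$ for $0\le\theta\le1$. Considering the two signs of $h_i$ separately, we have
$$\frac{|h_i|}{\bar u_i+\theta h_i}\le\frac1{\theta+K^{-2}}+\frac1{1-\theta+K^{-2}} .$$
Since $G$ satisfies (1), integration shows that $\ln\varphi''$ varies by at most $6\ln(1+K^2)$ on $[0,1]$. As $\varphi(0)=\varphi'(0)=0$,
$$(1+K^2)^{-6}Q(h)\le G(\bar u+h)\le(1+K^2)^6Q(h).\tag{6}$$

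Let $\mu_1,\dots,\mu_m>0$ be the eigenvalues of $Q$. The required set consists of $\bar s$ and the numbers $-\log\mu_j$.

Consider a trial satisfying the hypotheses, and write $\Delta=\Delta(s)$. Let $V$ be spanned by the eigenvectors with $2^s\mu_j<1$. Let $w$ minimize $\psi$ among the positive points of $\bar u+V$, so that $w\in\mathcal D$. Let $\sigma$ be either $s$ or $s+\ell$. Then $2^\sigma\mu_j\le2^{-0.9\Delta}$ for the eigenvalues belonging to $V$, and $2^\sigma\mu_j\ge2^{0.9\Delta}$ for the others. Also $\sigma\le\bar s-0.9\Delta\le\bar s-1$. Hence
$$F_\sigma=2^\sigma G+\kappa\psi+\text{constant},\qquad\text{where }\kappa=1-2^{\sigma-\bar s}\in[\tfrac12,1].$$

From $F_\sigma(u(\sigma))\le F_\sigma(w)$ and (6), we get
$$\Psi(\sigma)\le\psi(w)+2^{\sigma+1}G(w)\le\psi(w)+(2m)^{O(1)}2^{-0.9\Delta}.$$
From $F_\sigma(u(\sigma))\le F_\sigma(\bar u)$, we get $2^\sigma G(u(\sigma))\le K$. By (6), the distance from $u(\sigma)$ to $\bar u+V$ is therefore at most $(2m)^{O(1)}2^{-0.45\Delta}$. For large $C_0$ this is less than $1/(2K)$. The projection of $u(\sigma)$ on $\bar u+V$ then lies in the box $[1/(2K),2K]^m$, on which $|\nabla\psi|\le(2m)^{O(1)}$. By the choice of $w$,
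$$\psi(w)\le\Psi(\sigma)+(2m)^{O(1)}2^{-0.45\Delta}.$$

Use the first estimate at $\sigma=s+\ell$ and the second at $\sigma=s$. For large $C_0$,
$$\Psi(s+\ell)-\Psi(s)\le(2m)^{O(1)}2^{-0.45\Delta}\le2^{-0.2\Delta}\le4^{-\ell}.$$
Thus (4) holds. $\square$

The exceptional values are not known to the algorithm. Doubling and halving the length adapts to them.

**3.5.** *Every probe ends after $O(m\log(mL))$ trials.*

*Proof.* The length starts at 1 and never falls below 1, so there are no more rejections than acceptances. There are $O(\log L)$ acceptances before the first rejection, or in all if there is no rejection.

Put $\Delta'(s)=\max\{0,\Delta(s)-C_0\log(2m)\}$. We claim that every trial after the first rejection has $\ell\ge\Delta'(s)/20$. By 3.4, a rejected trial has $\ell>\Delta'(s)/10$, so the claim holds for its successor. If an accepted trial satisfies the claim, then $\Delta'(s+\ell)\le21\ell$, so its successor, of length $2\ell$, satisfies it as well.

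The accepted trials start at distinct integers. Hence $O(m\log(2m))$ of them start where $\Delta(s)\le2C_0\log(2m)$. Each of the others that follows the first rejection advances $s$ by at least $\Delta(s)/40$. The points with $2^j\le\Delta(s)<2^{j+1}$ are covered by $m+1$ intervals of length $2^{j+2}$, so they account for $O(m)$ such trials. Since $\Delta(s)\le12L$, only $O(\log L)$ values of $j$ occur. $\square$

**3.6. Main Theorem.** *For all real data and every $p\ge2$, algorithm 2.6 solves 1.1 with $O(m^6\log^2(Np))$ Newton steps and $O(m^6N^3\log^2(Np))$ real operations, bookkeeping not counted. The implied constants are absolute.*

*Proof.* Initially $\Omega$ has $(2L+1)^m$ points and contains $\xi$. By 3.3, $\xi$ is never deleted. By 2.5, each probe that does not succeed multiplies $|\Omega|$ by at most $1-1/(m+1)$. So there are at most $m(m+1)\ln(2L+1)$ such probes. The next probe succeeds, and its output solves 1.1.

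By 3.5, each probe takes $O(m^4\log(mL))$ Newton steps. By 2.2, each step costs $O(N^3)$ real operations, as do the normalization and the final least squares step. The numbers $\delta$, $c_i$ and $2^{-4L}$ are formed by repeated squaring, in $O(m\log L)$ operations per probe. With a table of the $O(\log L)$ possible values of $2^\ell$, the powers needed in a trial cost $O(1)$ operations. Since $\log(mL)=O(\log(Np))$, the theorem follows. $\square$

It remains to consider the bookkeeping. Listing $\Omega$ would take at least $p^m$ steps, but this can be avoided.

**3.7.** *Let $\Omega$ be nonempty, and consist of the integer vectors $(0,x_1,\dots,x_b)$ with all $|x_j|\le4L$ that lie outside $r$ given sectors, whose apexes are integer vectors in the same box. Then a center of $\Omega$ can be found by $(b+r+\log L)^{O(b)}$ bit operations.*

*Proof.* The function $\Phi$ of 2.5 is submodular on $\mathbb Z^{b+1}$ and is unchanged by adding $(1,\dots,1)$. Such a function is L-convex, and can be minimized subject to $|z_j-z_0|\le4L$ with a number of evaluations and other steps polynomial in $b$ and $\log L$ [13, Section 10.3]. It is therefore enough to evaluate $\Phi(z)$.

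Both the membership of $x$ in $\Omega$ and an index attaining $\max_j(x_j-z_j)$ are determined by $\nu=O((r+1)b^2)$ comparisons of the form $x_j-x_h-a\ge0$. Thus it suffices to find, for each pattern of outcomes, the number and the sum of the vectors having that pattern.

Add $4L$ to all coordinates, and generate their binary digits starting from the least significant. After $e$ digits, let $\tilde x$ and $\tilde a$ denote residues modulo $2^e$, and classify the vectors $\tilde x$ by the list of carries
$$\lfloor(\tilde x_j-\tilde x_h-\tilde a)/2^e\rfloor\in\{-2,-1,0\}.$$
This list is determined by the position of $\tilde x$ relative to $2\nu$ hyperplanes in $E^b$, so only $(2\nu)^{O(b)}$ lists occur. The list and the next digits, for which there are $2^b$ choices, determine the next list. Hence the number and the sum of the vectors in each class can be updated digit by digit. After $O(\log L)$ digits, the list determines all the comparisons. $\square$

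**3.8. Theorem.** *Count both the real operations and the bit operations of the bookkeeping. Then 1.1 can be solved deterministically in $(N\log p)^{O(\sqrt m)}$ steps. If P = NP, it can be solved in $(N\log p)^{O(1)}$ steps.*

*Proof.* Let $0\in I\subseteq\{0,\dots,m\}$. An *$I$-test* is a procedure which, given $z\in\mathbb Z^I$, either solves 1.1 or returns an $i\in I$ with $\xi_i-z_i<\max_{j\in I}(\xi_j-z_j)$. By 3.3, the probe is a test for the full index set. A $\{0\}$-test cannot return an index, so it must solve 1.1. We shall pass from the one to the other by removing $b=\lceil\sqrt m\,\rceil$ indices at a time.

Suppose that we have an $(I\cup H)$-test, where $H$ is disjoint from $I$ and $1\le|H|\le b$. Let $z\in\mathbb Z^I$ be given. If some $z_i-z_j>2L$, return $i$. Otherwise normalize $z_0=0$. Put $\eta=\max_{j\in I}(\xi_j-z_j)$, and let $x$ have coordinates $x_0=0$ and $x_h=\xi_h-\eta$ for $h\in H$. Then all $|x_h|\le4L$.

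For each $i\in I$ we keep a set $\Omega_i$, at first the whole box of 3.7, with the following invariant: if $\xi_i-z_i=\eta$, then $x\in\Omega_i$. As soon as some $\Omega_i$ is empty, we return $i$. Until then, find a center $y^i$ of each $\Omega_i$, and let $y$ be their coordinatewise maximum. Apply the given test to the vector equal to $z$ on $I$ and to $y$ on $H$. Unless it solves 1.1, there are two cases.

(i) It returns $h\in H$. Then $x\notin S_h(y)$. Choose $i$ with $y_h^i=y_h$, and delete $S_h(y)$ from $\Omega_i$. This sector contains $S_h(y^i)$.

(ii) It returns $i\in I$. If $\xi_i-z_i=\eta$, then $\eta<\max_{h\in H}(\xi_h-y_h)$, which says that $x\notin S_0(y)$. Delete $S_0(y)$ from $\Omega_i$. This sector contains $S_0(y^i)$.

In both cases the invariant is kept, and some $\Omega_i$ loses at least a fraction $1/(b+1)$ of its points. We thus obtain an $I$-test that makes $r=O(mb^2\log L)$ calls to the given test. The resulting $\{0\}$-test makes at most $r^{\lceil m/b\rceil}$ probes and finds $r^{O(\sqrt m)}$ centers. The first assertion follows from 3.5 and 3.7.

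For the second assertion, return to 2.6. If P = NP, the number of inputs accepted by a Boolean circuit can be estimated within a factor 2 in deterministic polynomial time, since this task lies in the polynomial hierarchy [17]. Let $a$ and $a_i(z)$ be these estimates for $|\Omega|$ and $|\Omega\cap S_i(z)|$. By 2.5, some $z$ with all $|z_j|\le L$ has $a_i(z)\ge a/(4m+4)$ for every $i$. Finding such a $z$ is an NP search problem of size polynomial in $m$ and $\log L$. Each of its sectors contains at least $|\Omega|/(16m+16)$ points of $\Omega$, so using it in place of a center multiplies the bound on the number of probes by 16. $\square$

The dependence on $p$ in 3.6 is within a square of the best possible. The following example shows this by a standard argument.

**3.9. Example.** Let $n=1$, $m=2$ and
$$f(x)=|(2x,2x,2,2)|+|(2x-2,\,x-1,\,2,\,1)|=\sqrt{8(x^2+1)}+\sqrt{5((x-1)^2+1)} .$$
The minimizer $M$ lies in $(0,1)$. Squaring the equation $f'(M)=0$ gives
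$$(M+1)(3M^3-9M^2+15M-5)=0 .$$
The reversed cubic satisfies Eisenstein's criterion at 3, so $M$ has degree 3 over the rationals.

A number $x$ obtained from these data by $r$ real operations has degree dividing $2^r$, and hence differs from $M$. Its logarithmic Weil height is $O(2^r)$, because an operation at most doubles the largest height and adds $\ln2$. Liouville's inequality then gives $|x-M|\ge\exp(-O(4^r))$. Since $f''>0$, also $f(x)-f^*\ge\exp(-O(4^r))$. Consequently any solution of 1.1 for these data takes at least $\frac12\log p-O(1)$ real operations, however much bookkeeping is allowed.

Exponentially many digits cost only polynomially many real operations, and for integer data that many digits settle questions exactly.

**3.10.** *Suppose that the data and a number $\rho\ge0$ are integers of at most $\beta$ bits, where $\beta\ge2$. Then whether $f^*\le\rho$ can be decided by $N^{O(1)}\log^2\beta$ real operations, bookkeeping not counted, or by $(N\log\beta)^{O(\sqrt m)}$ steps with bookkeeping counted. The same bounds, with $N=m+n$, hold for deciding whether $m$ linear inequalities in $n$ real unknowns, with such coefficients, have a solution.*

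*Proof.* The half-line $[f^*-\rho,\infty)$ is the set of $w$ for which there exist $P$ and $e_1,\dots,e_m$ with
$$e_i\ge0,\qquad e_i^2\ge d_i^2(P),\qquad\sum_ie_i\le\rho+w .$$
These conditions have degree at most 2 and at most $N$ quantified variables. By quantifier elimination [1, Theorem 14.16], the half-line is described by the signs of integer polynomials in $w$ whose coefficients have at most $\beta2^{O(N)}$ bits. Its endpoint is a root of one of them that is not identically zero. Hence $f^*>\rho$ implies $f^*-\rho\ge2^{-p_0}$, for an integer $p_0=\beta2^{O(N)}$ depending only on $\beta$ and $N$.

Solve 1.1 with $p=p_0+\beta$, obtaining $P$. Then $f^*\le\rho$ if and only if $f(P)\le(1+2^{-p})\rho$. Since $\log p=O(N+\log\beta)$, the bounds follow from 3.6 and 3.8.

Finally, let $\sigma_i(P)\ge0$, $i=1,\dots,m$, be a system of linear inequalities. By Cramer's rule, if it has a solution, then it has one with all $\sigma_i(P)\le U$, where $U$ is a power of 2 depending only on $\beta$ and $N$, with $\log U=O(N(\beta+\log N))$. We form $U$ by repeated squaring. The system is solvable if and only if the minimum of
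$$\sum_i\big(|\sigma_i(P)|+|U-\sigma_i(P)|\big)$$
is at most $mU$, and the first part applies. $\square$

## References

[1] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in real algebraic geometry*, 2nd ed. (Springer, Berlin, 2006).

[2] M. Ben-Or, "Lower bounds for algebraic computation trees," in: *Proceedings of the 15th ACM Symposium on Theory of Computing* (1983) 80–86.

[3] R. Chandrasekaran and A. Tamir, "Algebraic optimization: the Fermat–Weber location problem," *Mathematical Programming* 46 (1990) 219–224.

[4] X. Chen, Y. Li and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," in: *Proceedings of the 56th ACM Symposium on Theory of Computing* (2024).

[5] S. Chubanov, "A polynomial projection algorithm for linear feasibility problems," *Mathematical Programming* 153 (2015) 687–713.

[6] M.B. Cohen, Y.T. Lee, G. Miller, J. Pachocki and A. Sidford, "Geometric median in nearly linear time," in: *Proceedings of the 48th ACM Symposium on Theory of Computing* (2016) 9–21.

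[7] A. Comăneci and M. Joswig, "Tropical medians by transportation," *Mathematical Programming* 205 (2024) 813–839.

[8] J.W. Eyster, J.A. White and W.W. Wierwille, "On solving multifacility location problems using a hyperboloid approximation procedure," *AIIE Transactions* 5 (1973) 1–6.

[9] A. Feodorov and S. Haslebacher, "Faster approximate fixed points of $\ell_\infty$-contractions," preprint (2026). Cited from memory; no result of it is used in the proofs.

[10] H.W. Kuhn, "A note on Fermat's problem," *Mathematical Programming* 4 (1973) 98–107.

[11] W. Miehle, "Link-length minimization in networks," *Operations Research* 6 (1958) 232–243.

[12] R.D.C. Monteiro and T. Tsuchiya, "A new iteration-complexity bound for the MTY predictor-corrector algorithm," *SIAM Journal on Optimization* 15 (2005) 319–347.

[13] K. Murota, *Discrete convex analysis* (SIAM, Philadelphia, 2003).

[14] Yu. Nesterov, *Introductory lectures on convex optimization* (Kluwer, Boston, 2004).

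[15] M.L. Overton, "A quadratically convergent method for minimizing a sum of Euclidean norms," *Mathematical Programming* 27 (1983) 34–63.

[16] J. Renegar, "On the computational complexity of approximating solutions for real algebraic formulae," *SIAM Journal on Computing* 21 (1992) 1008–1025.

[17] L. Stockmeyer, "On approximation algorithms for #P," *SIAM Journal on Computing* 14 (1985) 849–861.

[18] S.A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Mathematical Programming* 74 (1996) 79–120.

[19] E. Weiszfeld, "Sur le point pour lequel la somme des distances de $n$ points donnés est minimum," *Tôhoku Mathematical Journal* 43 (1937) 355–386.

[20] G. Xue and Y. Ye, "An efficient algorithm for minimizing a sum of Euclidean norms with applications," *SIAM Journal on Optimization* 7 (1997) 1017–1036.
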